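\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bl}{\boldsymbol{l}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the anti-concentration of the Hardware Efficient Ansatz\\ at almost every initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational Quantum Algorithms (VQAs) and Quantum Machine Learning (QML) models are trained from one randomly drawn circuit, while their trainability guarantees usually concern a variance over all circuits. For the shallow Hardware Efficient Ansatz (HEA), Leone, Oliviero, Cincio and Cerezo proved that area law inputs give loss differences of inverse-polynomial variance. This certifies a measurable signal on an inverse-polynomial fraction of the initializations. We prove that the signal is present on \emph{all but} an inverse-polynomial fraction. The result holds for Haar random gates, for universal blocks with uniform angles, and for random perturbations of constant size of any circuit. We then remove the assumptions on depth, geometry and input state. For every circuit of two-qubit gates and every few-body observable, the loss, its derivatives and its differences obey a small-ball inequality at a scale that is, up to polynomial factors, a fixed power of their standard deviation. Hence the absence of a barren plateau is equivalent to anti-concentration with high probability. The power cannot be taken equal to one, and the $2$-design property alone does not suffice.
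\end{abstract}

\section{Introduction}

Present-day quantum processors are small and noisy~\cite{preskill}, and many proposals for using them share the work with a classical optimizer. In Variational Quantum Algorithms (VQAs)~\cite{vqa} and in Quantum Machine Learning (QML)~\cite{qml}, the optimizer adjusts a parametrized circuit using estimates of a loss function. It can only make progress if changes of the loss stand out from the shot noise. This fails in a barren plateau, where the changes are exponentially small in the number of qubits~\cite{mcclean,larocca}.

Whether a barren plateau occurs depends on the ansatz. A common choice is the Hardware Efficient Ansatz (HEA)~\cite{kandala}, which places generic gates along the couplings of the device. At logarithmic depth, and with local measurements, its gradients can have inverse-polynomial variance~\cite{cerezo}. Leone, Oliviero, Cincio and Cerezo~\cite{leone} showed how this depends on the input. A volume law of entanglement flattens the whole landscape. Under an area law, the difference between the losses at two points has inverse-polynomial variance, a property they call anti-concentration.

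An experiment, however, sees a single initialization. A variance of $n^{-2}$ is compatible with a signal that vanishes outside a fraction $n^{-2}$ of the landscape. As we will see, behavior of this kind does occur under the hypotheses of Ref.~\cite{leone}. This leaves the question: \emph{if the HEA has no barren plateau, does a typical initialization have a measurable gradient?}

In this work we answer yes, for a broad class of continuous initializations. First, we strengthen the area law theorem of Ref.~\cite{leone} from a bound on the variance to a bound on the probability of every short interval, without assuming that the gates form $2$-designs (Theorem~\ref{th:area}). Second, we show that \emph{every} inverse-polynomial variance bound in this model implies such a statement, for any depth, connectivity and input state (Theorem~\ref{th:general}).

\section{Framework}

\subsection{Variational Quantum Algorithms and Quantum Machine Learning}

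We study the function
\begin{equation}
f(\bt)=\Tr[O\,U(\bt)\rho\,U^\dagger(\bt)],\qquad O=\sum_{i=1}^M c_iP_i,\qquad \sum_i c_i^2\le 1 .
\end{equation}
It is the cost of a VQA, or the output of a QML model on one data state. The $n$-qubit state $\rho$ is arbitrary and may be mixed. The $P_i$ are distinct non-identity Pauli strings, each acting on at most $k$ qubits that need not be neighbors. Since $O$ is traceless, the trivial value of $f$ is zero. Throughout, $F$ denotes one of the three quantities
\begin{equation}
f=f(\bt),\qquad \partial_\tau f=\frac{\partial f(\bt)}{\partial\theta_\tau},\qquad \Delta f=f(\bt+\bl)-f(\bt),
\end{equation}
where the vectors $\bt$ and $\bl$ are fixed and arbitrary.

\subsection{Hardware Efficient Ansatz}

An \emph{architecture} is a sequence $g_1,\dots,g_T$ of pairs of qubits in which every qubit appears. The circuit is
\begin{equation}
U(\bt)=V_T\cdots V_1,\qquad V_t=W_t\,e^{-i\theta_tH_t}\,W_t',
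\end{equation}
where $V_t$ acts on $g_t$ and $H_t$ is a non-identity Pauli operator on that pair. The circuit has depth $D$ if the sequence consists of $D$ consecutive layers of disjoint pairs. The \emph{one-dimensional HEA} is the nearest-neighbor brickwork circuit on a chain.

The $2T$ two-qubit unitaries $W_t,W_t'$ represent the remaining parameters of the gates. They are drawn independently, and they are the same at $\bt$ and at $\bt+\bl$. We call their joint law the \emph{initialization}. This splitting of a gate around its generator is the one used in the proofs of Refs.~\cite{cerezo,leone}, where both factors are $2$-designs. A block with several shifted angles is described by consecutive gates on one pair.

We write $\sigma(F)$ for the standard deviation of $F$ when all $W_t,W_t'$ are Haar random. In that case $F$ has mean zero. The value of $\sigma(F)$ is the same for all $2$-designs, so it is the quantity estimated in the barren plateau literature. Our own results use a different assumption.

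\begin{definition}[Regular initialization]\label{def:reg}
Let $0<\alpha\le1$ and $L\ge1$. An initialization is $(\alpha,L)$-regular if each $W_t$ and $W_t'$, taken up to a phase, has a density with respect to the Haar measure whose $L^{p}$ norm is at most $L^\alpha$, where $p=1/(1-\alpha)\in(1,\infty]$.
\end{definition}

There are three basic examples.
\begin{enumerate}
\item Haar random gates are $(1,1)$-regular.
\item Gates drawn uniformly from balls of radius $r\le1$ with arbitrary centers are $(1,\mathcal O(r^{-15}))$-regular.
\item Take a fixed block of Pauli rotations and constant gates that can produce every two-qubit gate, and draw its angles uniformly. The map from angles to gates is analytic and onto, so its differential has full rank on a dense set. By Theorem~1.1 of Ref.~\cite{ghs}, such a map sends a smooth compactly supported measure to one with density in $L^p$ for some $p>1$. The block is therefore regular, with constants that depend only on the block.
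\end{enumerate}

\section{Trainability of the HEA}

\subsection{Review of the literature}

Lower bounds on the variance are known for the shallow one-dimensional HEA~\cite{cerezo}, for general architectures with product inputs~\cite{napp,zhang}, and for circuits that are not built from designs~\cite{letcher}. Loss differences and gradients concentrate together~\cite{arrasmith}. Theorem~2 of Ref.~\cite{leone} gives $\sigma(\Delta f)^2\in\Omega(1/\poly(n))$ for the one-dimensional HEA of depth $\mathcal O(\log n)$, nearest-neighbor observables and area law inputs. A lower bound of this type shows that $|F|\ge\sigma(F)/2$ with probability at least $3\sigma(F)^2/(4\max F^2)$, which in general tends to zero.

The classical tool for a high-probability statement is the Carbery--Wright inequality~\cite{cw}. Versions for the Haar measure were proved by Fefferman, Ghosh and Zhan~\cite{fgz} and by Arunachalam, Huang and Sinha~\cite{ahs}. Applying such an inequality to each gate in turn loses a constant factor per gate. A light-cone on a chain contains $\Theta(D^2)$ gates, so at logarithmic depth this only reaches the scale $n^{-\Theta(\log n)}$.

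The closest result to ours is Theorem~1.1 of Ref.~\cite{fgz}. For Haar random gates it shows that, with probability $1-\delta$, a change of one input qubit reaches an output qubit $D$ gates away with relative size at least $(2^{-D}\delta)^{\mathcal O(1)}$. The proof multiplies inverse moments along one path through the circuit, and we use this idea. Sen and Hunter-Jones~\cite{shj} also propagate inverse moments gate by gate, along intervals, in their study of output probabilities. The bound of Ref.~\cite{fgz} concerns a signal held by one qubit and decays with the depth. An area law state can have all of its one-qubit marginals maximally mixed, and a circuit of polynomial depth can have a large variance. To our knowledge, no general comparison between the typical size of $F$ and $\sigma(F)$ was known.

\subsection{What the variance does not see}

We measure anti-concentration by L\'evy's concentration function.

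\begin{definition}[Concentration function]
For $\epsilon>0$, let $\cQ(F,\epsilon)=\sup_{y\in\mathbb R}\Pr[\,|F-y|\le\epsilon\,]$, where the probability is over the initialization.
\end{definition}

If $\cQ(F,\epsilon)\le\delta$, then $|F|>\epsilon$ with probability at least $1-\delta$, and the variance is at least $(1-\delta)\epsilon^2$. The next proposition limits what can be hoped for in the opposite direction.

\begin{prop}[Limits of a variance bound]\label{prop}
\hfill
\begin{enumerate}
\item[(i)] Take the one-dimensional HEA with $D=\lceil\log_2n\rceil$, the all-zero input, $O=Z$ on the middle qubit, and uniformly random Clifford gates $W_t,W'_t$, which form $2$-designs. Let $\bt=0$, and let $\bl$ shift the last gate on that qubit by $\pi/4$. For large $n$ one has $\sigma(\Delta f)^2\ge5^{-D}/3$, and yet $\Delta f=0$ with probability at least $1-2n^{-1/5}$.
\item[(ii)] There are a constant $c>0$ and Haar random circuits with $T$ gates, measured with $O=Z_1$, such that $\sigma(f)^2=5^{-T}/3$ and $\Pr[\,|f|\le\sigma(f)^{1+c}\,]\to1$ as $T\to\infty$.
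\item[(iii)] For Haar random gates and $O=Z_j$, one always has $\cQ(f,\epsilon)\ge\epsilon$ for $\epsilon\le1$.
\end{enumerate}
\end{prop}
The proof is in App.~\ref{app:prop}.

By (i), the $2$-design property cannot give a high-probability result. By (ii), even for Haar gates the typical value can lie below the standard deviation by a power. By (iii), the failure probability at an inverse-polynomial scale cannot in general be smaller than inverse-polynomial.

\section{Entanglement and light-cones}

We keep the notion of area law of Ref.~\cite{leone}, which refers to the local information in the input.

\begin{definition}[Area law~\cite{leone}]
For a set $\Lambda$ of qubits let $\cI_\Lambda(\rho)=\|\rho_\Lambda-I/2^{|\Lambda|}\|_1$, where $\rho_\Lambda$ is the reduced state. The state obeys an area law on $\Lambda$ if $\cI_\Lambda(\rho)\in\Omega(1/\poly(n))$.
\end{definition}

The quantity $\cI_\Lambda$ does not decrease when $\Lambda$ is enlarged. The relevant sets for us are the two light-cones of a gate.

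\begin{definition}[Light-cones]
Start from the pair $g_\tau$, go through $g_{\tau-1},\dots,g_1$, and add each pair that meets the current set. The result is the past light-cone $\Lambda_\tau$. Going through $g_{\tau+1},\dots,g_T$ in the same way gives the future light-cone $\Phi_\tau$.
\end{definition}

For the one-dimensional HEA, $|\Lambda_\tau|\le2D$.

\section{HEA and anti-concentration with high probability}

In this section the initialization is $(\alpha,L)$-regular, and we set
\begin{equation}
a=\alpha^3/8,\qquad \kappa=42(k+1)\ln(10L).
\end{equation}
The letter $C$ denotes constants that depend only on $k$ and $L$. In asymptotic statements $k$, $\alpha$ and $L$ are fixed, so that $M\in\mathcal O(\poly(n))$.

\subsection{HEA and area law of entanglement}

\subsubsection{A toy model}

Let $O=Z_j$ on a chain. Its light-cone covers $2D$ qubits at the input and narrows to one qubit at the output. At each time, add up the squared expectation values of the non-identity Pauli strings inside the cone. At the input this sum is at least $\cI_\Lambda(\rho)^2$, where $\Lambda$ is the base of the cone. A gate in the interior of the cone conserves the sum exactly. A gate on its edge keeps a random fraction of it, and this fraction is rarely very small. There are only $\mathcal O(D)$ edge gates, so one expects a fraction $e^{-\mathcal O(D)}$ to arrive at qubit $j$ in almost every circuit. The formal proof must also rule out cancellations between the terms of $O$, and between the two circuits in $\Delta f$.

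\subsubsection{Formal statement}

\begin{theorem}[Anti-concentration from local information]\label{th:area}
Consider any architecture of depth $D$. Let $\tau$ be a gate, let $P_i$ be a term of $O$ supported in $\Phi_\tau$, and put
\begin{equation}
J=(10L)^{-|\Lambda_\tau|-kD}\,|c_i|\,\cI_{\Lambda_\tau}(\rho).
\end{equation}
Then for all $\epsilon>0$,
\begin{equation}
\cQ(f,\epsilon),\ \cQ(\partial_\tau f,\epsilon)\le CM^{k+1}\Big(\frac{\epsilon}{J}\Big)^{a},\qquad
\cQ(\Delta f,\epsilon)\le CM^{k+1}\Big(\frac{\epsilon}{J|\sin l_\tau|}\Big)^{a}.
\end{equation}
If $k=\alpha=1$, then $f$ and $\partial_\tau f$ have probability densities bounded by $C/J$.
\end{theorem}
The proofs of this theorem and of its two corollaries are in App.~\ref{app:area}. The entries of $\bl$ other than $l_\tau$ are unrestricted.

\begin{corollary}\label{cor:area}
Let $U$ be the one-dimensional HEA with $D\in\mathcal O(\log n)$, and let $\tau$ and $P_i$ be as in Theorem~\ref{th:area}. Suppose that $\rho$ obeys an area law on some subset of $\Lambda_\tau$, and that $|c_i|,|\sin l_\tau|\in\Omega(1/\poly(n))$. Then for every $c>0$ there is $c'>0$ such that, for large $n$,
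\begin{equation}
\Pr\big[\,|f(\bt+\bl)-f(\bt)|\ge n^{-c'}\ \text{and}\ |\partial_\tau f(\bt)|\ge n^{-c'}\,\big]\ge1-n^{-c}.
\end{equation}
\end{corollary}

The conditions on $P_i$, $c_i$ and $l_\tau$ say that the shift changes a gate that can influence the measurement. The proof of Theorem~2 of Ref.~\cite{leone} relies on such conditions as well, and without them $\Delta f$ can vanish identically. The Haar case of Corollary~\ref{cor:area} implies the variance bound of that theorem for all $2$-designs, because second moments agree.

We also obtain a converse to the concentration bound in Theorem~1 of Ref.~\cite{leone}. For $k=1$, let $\tau(i)$ be the last gate on the qubit of $P_i$. That bound gives $|f|\le\mathcal B:=\sum_i|c_i|\,\cI_{\Lambda_{\tau(i)}}(\rho)$ for every choice of gates.

\begin{corollary}\label{cor:converse}
Let $U$ be the one-dimensional HEA with $D\in\mathcal O(\log n)$, and let $k=1$. For every $c>0$ there is $c'>0$ such that, for large $n$ and every input state, $n^{-c'}\mathcal B\le|f|\le\mathcal B$ with probability at least $1-n^{-c}$.
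\end{corollary}

\subsection{HEA of arbitrary depth and geometry}

The factor $J$ is useful when the circuit is shallow and the past light-cone has logarithmic size. Our main result has no geometric hypothesis.

\begin{theorem}[Anti-concentration from the variance]\label{th:general}
For every architecture, every input state, every $F\in\{f,\partial_\tau f,\Delta f\}$ and all $\epsilon>0$,
\begin{equation}\label{eq:main}
\cQ(F,\epsilon)\le CM^{k+1}\left[\epsilon\,\Big(\frac{MT}{\sigma(F)}\Big)^{\kappa}\right]^{a}.
\end{equation}
For $f$ and $\partial_\tau f$ the factor $T$ can be omitted. If moreover $k=\alpha=1$, these two quantities have probability densities bounded by $C(M/\sigma(F))^\kappa$.
\end{theorem}
The proof is in App.~\ref{app:general}.

The function $F$ is a polynomial whose degree in the gate entries grows with $T$, but $a$ and $\kappa$ do not depend on $n$, $T$ or the connectivity. The left side of Eq.~\eqref{eq:main} refers to any regular initialization, while $\sigma(F)$ is always computed with $2$-designs. Proposition~\ref{prop}(ii) shows that $\kappa$ cannot be replaced by $1$, and Proposition~\ref{prop}(iii) shows that a bounded density is the best possible behavior in $\epsilon$.

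The idea of the proof is to replace the light-cone of the toy model by a family of Pauli supports that changes in time. The variance is an average over such families. Families that are disturbed by many gates contribute exponentially little to this average. A large variance therefore forces the existence of a family that carries enough weight and is disturbed by few gates, and we follow that family as in the toy model.

\begin{corollary}\label{cor:equiv}
For any family of circuits with $T\in\mathcal O(\poly(n))$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sigma(F)\in\Omega(1/\poly(n))$.
\item[(b)] For Haar random gates, $|F|\ge1/\poly(n)$ with probability at least $1/\poly(n)$.
\item[(c)] For all $\alpha$, $L$ and $c$ there is $c'$ such that, for large $n$, $\cQ(F,n^{-c'})\le n^{-c}$ under every $(\alpha,L)$-regular initialization.
\end{enumerate}
\end{corollary}

\section{Implications of our results}

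\subsection{Implications to VQAs}

By Corollary~\ref{cor:equiv}, the inverse-polynomial variance bounds of Refs.~\cite{cerezo,napp,zhang}, specialized to two-qubit blocks and few-body observables, become statements about almost every initialization. In one run, polynomially many shots then resolve each such derivative to small relative error, except with inverse-polynomial probability. The conclusion also holds near any circuit. If the variance under $2$-designs is large, then a random perturbation of constant size of all the gates produces a measurable gradient with high probability, wherever one starts.

\subsection{Implications to QML}

A QML model processes all of its data with the same circuit. Variance bounds leave open that different data states, or different parameters, respond on disjoint sets of initializations. In Corollaries~\ref{cor:area} and~\ref{cor:equiv} the exponent $c$ is arbitrary, so a union bound excludes this. One random circuit gives a measurable signal simultaneously for polynomially many states and derivatives that satisfy the hypotheses uniformly.

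The proof of Theorem~\ref{th:general} only uses that $\rho$ is Hermitian with $\|\rho\|_1\le1$. It thus applies directly to the linear empirical loss with a common observable, by taking for $\rho$ the average of $y_s\rho_s$ over a dataset with labels $|y_s|\le1$.

\section{Discussion and conclusions}

The variance is the usual diagnostic for barren plateaus because it can be computed. We have shown that, for circuits of generic two-qubit gates with few-body measurements, it also decides up to a polynomial what a single initialization sees. In particular, the area law regime identified in Ref.~\cite{leone} has measurable loss differences and gradients on almost the whole landscape.

Our results concern the starting point of the optimization. They do not address local minima or quantum advantage, for which see Refs.~\cite{simul,angrisani}. We have not optimized $a$ and $\kappa$, and the best value of $\kappa$ is unknown. It also remains open whether Theorem~\ref{th:general} holds with a fixed power for observables of weight $\Theta(\log n)$, or for non-universal blocks such as one CNOT between single-qubit rotations.

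\appendix

\section{Proof of Theorem~\ref{th:area} and Corollaries~\ref{cor:area} and~\ref{cor:converse}}\label{app:area}

\subsection{Routes}

For a Hermitian operator $X$ and a family $\cF$ of sets of qubits, define
\[
w_\cF(X)=\sum_{P:\ \supp P\in\cF}\Tr[PX]^2 ,
\]
where $P$ runs over Pauli strings. We abbreviate $w_{\{S\}}$ to $w_S$. For a pair $g$ and one of its three non-empty subsets $z$, let
\[
\pi_z(S)=\begin{cases}S& \text{if } S\cap g=\emptyset,\\ (S\setminus g)\cup z&\text{otherwise.}\end{cases}
\]
The pair will always be clear from the context. We call $\cF$ \emph{$g$-invariant} if $\pi_z^{-1}\cF=\cF$ for all three $z$.

For a Pauli string $R$ on the complement $\bar g$ of $g$, put $B_R=\Tr_{\bar g}[(I\otimes R)X]$. A superscript $\circ$ denotes the traceless part of a matrix. For any unitary $V$ on $g$,
\begin{equation}\label{eq:split}
w_\cF(VXV^\dagger)=\sum_{R:\,\supp R\in\cF}\Tr[B_R]^2+\sum_z\ \sum_{R:\,z\cup\supp R\in\cF}Y_z(VB_R^\circ V^\dagger),
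\end{equation}
where $Y_z(B)=\sum_{\supp Q=z}\Tr[QB]^2$ and $Q$ runs over Pauli operators on $g$. For traceless $B$ we have $\sum_zY_z(B)=4\|B\|_2^2$. If $\cF$ is $g$-invariant, the condition $z\cup\supp R\in\cF$ does not depend on $z$. Hence every gate on $g$ conserves $w_\cF$.

\begin{definition}[Route]
A route to a set $S$ is a sequence of families $\cF_0,\dots,\cF_T=\{S\}$ such that, for every $t$ and every $S'\in\cF_{t-1}$, some non-empty $z\subseteq g_t$ satisfies $\pi_z(S')\in\cF_t$. Step $t$ is free if $\cF_{t-1}=\cF_t$ and this family is $g_t$-invariant. If $N$ steps are not free, the value of the route is
\[
v=(10L)^{-2N}w_{\cF_0}(\rho).
\]
The route passes through $\tau$ if every member of $\cF_{\tau-1}$ meets $g_\tau$.
\end{definition}

Let $\mathcal S$ be the set of supports of the terms of $O$. For $S\in\mathcal S$, let $o_S=(\sum_{i:\,\supp P_i=S}c_i^2)^{1/2}\le1$. Both theorems rest on the following lemma, proved in App.~\ref{app:lemmas}.

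\begin{lemma}\label{lem:route}
Suppose there is a route of value $v$ to $S_0\in\mathcal S$, and put $\beta=o_{S_0}\sqrt v$. Then $\cQ(f,\epsilon)\le CM^{k+1}(\epsilon/\beta)^a$. If the route passes through $\tau$, the same bound holds for $\partial_\tau f$, and it holds for $\Delta f$ with $\beta|\sin l_\tau|$ in place of $\beta$. If $k=\alpha=1$, the bounds for $f$ and $\partial_\tau f$ improve to $C\epsilon/\beta$.
\end{lemma}

A bound $\cQ(F,\epsilon)\le C\epsilon/\beta$ for all $\epsilon$ implies that $F$ has a density bounded by $C/\beta$.

\subsection{Proof of Theorem~\ref{th:area}}

We construct a route through $\tau$ to $S_0=\supp P_i$.

Let $\Lambda^{(\tau-1)}=g_\tau$. For $t<\tau$, let $\Lambda^{(t-1)}=\Lambda^{(t)}\cup g_t$ if $g_t$ meets $\Lambda^{(t)}$, and $\Lambda^{(t-1)}=\Lambda^{(t)}$ otherwise. Then $\Lambda^{(0)}=\Lambda_\tau$. For $t<\tau$, let $\cF_t$ consist of the non-empty subsets of $\Lambda^{(t)}$. If $g_t$ is contained in $\Lambda^{(t)}$ or disjoint from it, step $t$ is free. Otherwise the route condition holds with $z=g_t\cap\Lambda^{(t)}$. Each step of the second kind adds one qubit to the cone, so there are $|\Lambda_\tau|-2$ of them.

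Since $S_0\subseteq\Phi_\tau$, for each $j\in S_0$ there are qubits $j_\tau\in g_\tau,\ j_{\tau+1},\dots,j_T=j$ such that either $j_t=j_{t-1}$ or both lie in $g_t$. For $t\ge\tau$ put $E_t=\{j_t:j\in S_0\}$ and $\cF_t=\{E_t\}$. At step $\tau$ the route condition holds with $z=E_\tau$. A later step is free if $g_t$ misses $E_{t-1}$, and otherwise the condition holds with $z=E_t\cap g_t$. Each of the at most $k$ paths meets at most one gate per layer. So at most $kD$ steps $t\ge\tau$ are not free, and $N\le|\Lambda_\tau|+kD$.

Finally, with $\Lambda=\Lambda_\tau$, the Cauchy--Schwarz inequality gives
\[
w_{\cF_0}(\rho)=2^{|\Lambda|}\,\|\rho_\Lambda-I/2^{|\Lambda|}\|_2^2\ge\cI_\Lambda(\rho)^2 .
\]
As $o_{S_0}\ge|c_i|$, we have $\beta\ge J$, and Lemma~\ref{lem:route} applies. \qed

\subsection{Proof of Corollaries~\ref{cor:area} and~\ref{cor:converse}}

On a chain, $(10L)^{|\Lambda_\tau|+kD}\le(10L)^{(k+2)D}\in\mathcal O(\poly(n))$. Under the hypotheses of Corollary~\ref{cor:area}, $J|\sin l_\tau|$ is therefore inverse-polynomial. For $\epsilon=n^{-c'}$ with $c'$ large, both bounds of Theorem~\ref{th:area} are at most $n^{-c}/2$. For Corollary~\ref{cor:converse}, choose the largest term of $\mathcal B$ and take $\tau=\tau(i)$. Then $J\ge\mathcal B/\poly(n)$, and we take $\epsilon=n^{-c'}\mathcal B$. \qed

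\section{Proof of Theorem~\ref{th:general} and Corollary~\ref{cor:equiv}}\label{app:general}

\subsection{From a second moment to a route}

Let $X$ be either $U\rho U^\dagger$ or $\partial_\tau(U\rho U^\dagger)$, and let $m_S=\E\,w_S(X)$, computed with Haar random gates.

\begin{lemma}\label{lem:find}
Let $1\le|S|\le k$. There is a route to $S$ of value $v\ge(m_S/3^{k+1})^\kappa$. For the derivative, the route passes through $\tau$.
\end{lemma}

The proof uses the Markov chain on Pauli supports that describes second moments~\cite{harrow}. It also uses the biased walk on sets of Ref.~\cite{dalzell}, which Napp applied to barren plateaus~\cite{napp}.

\begin{proof}
\emph{Step 1: the second moment is an average over routes.} For traceless Hermitian $4\times4$ matrices $A,B$ and Haar random $V$, Schur orthogonality gives
\begin{equation}\label{eq:schur}
\E\Tr[AVBV^\dagger]^2=\|A\|_2^2\|B\|_2^2/15 .
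\end{equation}
Hence $\E\,Y_z(VBV^\dagger)=4p_z\|B\|_2^2$, where $p_z=1/5$ if $|z|=1$ and $p_z=3/5$ if $|z|=2$. By Eq.~\eqref{eq:split}, for any Hermitian $X'$,
\begin{equation}\label{eq:rec}
\E\,w_\cF(VX'V^\dagger)=\sum_zp_z\,w_{\pi_z^{-1}\cF}(X').
\end{equation}
The differentiated gate acts, in law, by $B_R\mapsto -iW[H_\tau,W'B_R^\circ W'^\dagger]W^\dagger$. Eight of the fifteen non-identity Pauli operators anticommute with $H_\tau$, so $\E\|[H_\tau,W'B_R^\circ W'^\dagger]\|_2^2=\frac{32}{15}\|B_R^\circ\|_2^2$. For this gate Eq.~\eqref{eq:rec} thus holds with an extra factor $32/15$, and with $\pi_z^{-1}\cF$ restricted to the sets that meet $g_\tau$.

Draw $z_t\subseteq g_t$ independently with probabilities $p_z$. Put $\cF_T=\{S\}$ and $\cF_{t-1}=\pi_{z_t}^{-1}\cF_t$. For the derivative, keep in $\cF_{\tau-1}$ only the sets that meet $g_\tau$. Every outcome is a route of the required kind. Iterating Eq.~\eqref{eq:rec} gives
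\begin{equation}\label{eq:avg}
m_S=\E_z\,w_{\cF_0}(\rho)\quad\text{for the state},\qquad m_S=\tfrac{32}{15}\,\E_z\,w_{\cF_0}(\rho)\quad\text{for the derivative}.
\end{equation}

\emph{Step 2: each family is described by at most $k+2$ sets.} For a set $A$, let $\phi_z(A)=A\cup g$ if $z\subseteq A$, and $\phi_z(A)=A\setminus g$ otherwise. Then
\begin{equation}\label{eq:dual}
\pi_z(S')\subseteq A\iff S'\subseteq\phi_z(A).
\end{equation}
Start from $A^0_T=S$ and $A^j_T=S\setminus\{j\}$ for $j\in S$, and let every set evolve by $A_{t-1}=\phi_{z_t}(A_t)$. For the derivative, start one more set $A^*_{\tau-1}=A^0_{\tau-1}\setminus g_\tau$ at time $\tau-1$. By Eq.~\eqref{eq:dual} and backward induction, $\cF_t$ consists of the subsets of $A^0_t$ that are contained in none of the other sets present at time $t$.

Say that $g$ \emph{splits} $A$ if $|A\cap g|=1$. If $g$ does not split $A$, then $\phi_z(A)=A$ for every $z$. So a step is free whenever its gate splits none of the sets, with the possible exception of the differentiated step. If $N_j$ is the number of steps that split the $j$-th set, then $N\le1+\sum_jN_j$.

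\emph{Step 3: splits are exponentially unlikely.} At a split, $|A|$ grows by one with probability $1/5$ and shrinks by one with probability $4/5$. Since $\frac15\cdot3+\frac45\cdot\frac13=\frac{13}{15}$, the quantity $3^{|A|}\eta^{\#\text{splits}}$ with $\eta=15/13$ is a martingale as $t$ decreases. Therefore
\begin{equation}\label{eq:mart}
\E_z\big[3^{|A^j_0|}\eta^{N_j}\big]\le3^k\qquad\text{for every }j.
\end{equation}
For the extra set we have used $\E_z3^{|A^*_{\tau-1}|}\le\E_z3^{|A^0_{\tau-1}|}\le3^k$.

\emph{Step 4: interpolation.} Let $v$ be the largest value among these finitely many routes, and write $A=A^0_0$. Every outcome satisfies
\begin{equation}\label{eq:two}
w_{\cF_0}(\rho)\le v\,(10L)^{2N}\qquad\text{and}\qquad w_{\cF_0}(\rho)\le2^{|A|}\Tr[\rho_A^2]\le3^{2|A|/3}.
\end{equation}
Put $s=1/(3k+3)$. Since $\ln\eta>1/7$, we have $(10L)^{2/\kappa}=e^{s/7}\le\eta^{s}$. Taking a weighted geometric mean of the two bounds,
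\[
w_{\cF_0}(\rho)\le v^{1/\kappa}\eta^{sN}3^{2|A|/3}\le v^{1/\kappa}\,\eta^{s}\,\big(3^{|A|}\eta^{N_0}\big)^{2/3}\prod_{j\ne0}\big(\eta^{N_j}\big)^{s}.
\]
The product has at most $k+1$ factors, so the exponents of the random factors add up to at most one. H\"older's inequality and Eqs.~\eqref{eq:avg} and~\eqref{eq:mart} give $m_S\le\frac{32}{15}\eta^s3^kv^{1/\kappa}\le3^{k+1}v^{1/\kappa}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}

Let $F$ be $f$ or $\partial_\tau f$, so that $F=\Tr[OX]$. By the Cauchy--Schwarz inequality, $|F|\le\sum_{S\in\mathcal S}o_S\sqrt{w_S(X)}$. Taking root mean squares, we find $S_0\in\mathcal S$ with $o_{S_0}\sqrt{m_{S_0}}\ge\sigma(F)/M$. Since $o_{S_0}\le1\le\kappa$, the route of Lemma~\ref{lem:find} satisfies
\begin{equation}\label{eq:beta}
\beta=o_{S_0}\sqrt v\ge3^{-(k+1)\kappa/2}\,(\sigma(F)/M)^\kappa .
\end{equation}
Lemma~\ref{lem:route} gives the claims for $f$ and $\partial_\tau f$.

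As a function of one angle, $f$ is a combination of $1$, $\cos2\theta_t$ and $\sin2\theta_t$. Shifting that angle by $l_t$ changes $f$ by $\sin l_t$ times the derivative at the midpoint. For Haar random gates the law of $\partial_tf$ does not depend on $\bt$. Shifting the angles one at a time therefore gives
\[
\sigma(\Delta f)\le\sum_t|\sin l_t|\,\sigma(\partial_tf).
\]
Choose $\tau$ with $|\sin l_\tau|\,\sigma(\partial_\tau f)\ge\sigma(\Delta f)/T$, and take the route found above for $\partial_\tau f$. By Eq.~\eqref{eq:beta} and $|\sin l_\tau|\ge|\sin l_\tau|^\kappa$, it has $\beta|\sin l_\tau|\ge C^{-1}(\sigma(\Delta f)/(MT))^\kappa$. Lemma~\ref{lem:route} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:equiv}}

Theorem~\ref{th:general} shows that (a) implies (c). The Haar case of (c) implies (b). Finally, (b) bounds $\E F^2=\sigma(F)^2$ from below, which gives (a). \qed

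\section{Proof of Proposition~\ref{prop}}\label{app:prop}

For Haar random gates, the law of the output operator is invariant under rotations of qubit $j$. So for $O=Z_j$ and $F\in\{f,\partial_\tau f\}$ we have $\sigma(F)^2=m_{\{j\}}/3$.

(i) Let $j$ be the middle qubit, and use the random route of Lemma~\ref{lem:find} with $k=1$. With probability $5^{-D}$, all $D$ gates on $j$ have $z_t=\{j\}$. In that case $\{j\}\in\cF_0$ and $w_{\cF_0}(\rho)\ge1$. Hence $\sigma(f)^2\ge5^{-D}/3$. If $\tau$ is the last gate on $j$, all members of $\cF_{\tau-1}$ meet $g_\tau$. So Eq.~\eqref{eq:avg} gives $\sigma(\Delta f)^2=\frac12\cdot\frac{32}{15}\sigma(f)^2\ge5^{-D}/3$.

For an upper bound, note that $\cF_0$ is empty if $A^0_0$ is empty. Otherwise $A^0_t$ is never empty, and we claim that every layer splits it. The last layer splits $\{j\}$. After a layer has been processed, the set is a union of pairs of that layer. In the next layer to be processed, its leftmost qubit is paired with a qubit outside the set. For large $n$ the ends of the chain are never reached. Thus $N_0\ge D$, and Eqs.~\eqref{eq:avg}, \eqref{eq:mart} and~\eqref{eq:two} give $\sigma(f)^2\le(13/15)^D\le n^{-1/5}$.

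At both $\bt$ and $\bt+\bl$ the circuit is Clifford. So $f\in\{0,\pm1\}$ and $\Pr[f\ne0]=\sigma(f)^2$ at each point. A union bound finishes the proof.

(ii) Take $g_t=\{1,t+1\}$, with qubit $1$ pure and the other qubits maximally mixed. By Haar invariance, gate $t$ multiplies the squared length of the Bloch vector of qubit $1$ by a factor $\xi_t$, and these factors are independent and identically distributed. By Eq.~\eqref{eq:schur} their mean is $1/5$, so $\sigma(f)^2=5^{-T}/3$. The factor is continuous in the gate, and equals $1$ for the identity and $0$ for the swap. By the strict Jensen inequality, $\E\sqrt{\xi_t}=5^{-(1+2c)/2}$ for some $c>0$. Then $\E|f|\le5^{-(1+2c)T/2}$, and Markov's inequality gives the claim.

(iii) Given the length $r\le1$ of the output Bloch vector of qubit $j$, its direction is uniform. So $f$ is uniform on $[-r,r]$. \qed

\section{Useful lemmas}\label{app:lemmas}

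We use two elementary facts. First, suppose that the laws of $m$ of the unitaries $W_t,W'_t$ are replaced by the Haar measure, and let $\E'$ denote the new expectation. The new initialization is again $(\alpha,L)$-regular. By Definition~\ref{def:reg} and H\"older's inequality, every $Z\ge0$ satisfies
\begin{equation}\label{eq:change}
\E\,Z^\alpha\le(L^m\,\E'Z)^\alpha .
\end{equation}
In particular, $\Pr[E]\le(L^m\Pr'[E])^\alpha$ for every event $E$.

Second, for $Y\ge0$ define $\h(Y)=(\E\,Y^{-1/2})^{-2}$. This functional is monotone and homogeneous of degree one. The reverse Minkowski inequality states that
\begin{equation}\label{eq:mink}
\h(Y+Y')\ge\h(Y)+\h(Y'),
\end{equation}
and it requires no independence.

\subsection{One random gate}

\begin{lemma}\label{lem:gate}
Let $A,B$ be non-zero traceless Hermitian $4\times4$ matrices, let $V$ be Haar random, and put $\tilde B=VBV^\dagger$.
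\begin{enumerate}
\item[(i)] $\Tr[A\tilde B]$ has a density bounded by $\sqrt{15}/(\|A\|_2\|B\|_2)$.
\item[(ii)] $\h(Y_z(\tilde B))\ge4\|B\|_2^2/100$ for each $z$.
\item[(iii)] $\h(\|[G,\tilde B]\|_2^2)\ge\frac{2}{75}\|G^\circ\|_2^2\|B\|_2^2$ for every normal $4\times4$ matrix $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $A$ is diagonal. Suppose first that $B$ has simple spectrum. By a theorem of Baryshnikov~\cite{bary}, the eigenvalues of the upper-left corners of $\tilde B$ of sizes $1,2,3$ are jointly uniform on a convex body, the Gelfand--Tsetlin polytope. The diagonal entries of $\tilde B$ are differences of traces of corners. So $\Tr[A\tilde B]$ is an affine function of a uniform point of a convex body, and its law is log-concave. A log-concave density on the line with standard deviation $s$ is bounded by $1/s$~\cite[Lemma~5.5]{lv}, and $s$ is given by Eq.~\eqref{eq:schur}. The resulting bound on the probabilities of open intervals passes to arbitrary $B$ by approximation.

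Before proving (ii) and (iii), consider a rotation-invariant random vector $(x,y)$ in the plane with $x=\Tr[A\tilde B]$. Put $r^2=x^2+y^2$ and $s^2=\E x^2$. By (i),
\[
\frac{2\epsilon}{s}\ge\Pr[|x|\le\epsilon]=\frac2\pi\,\E\arcsin\min(1,\epsilon/r)\ge\frac2\pi\,\E\min(1,\epsilon/r).
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\E\,r^{-1}\le\pi/s$. As $\E r^2=2s^2$ and $2\pi^2<20$,
\begin{equation}\label{eq:plane}
\h(r^2)\ge\E r^2/20 .
\end{equation}
By Eq.~\eqref{eq:mink}, the inequality $\h(Y)\ge\E Y/20$ extends to non-negative combinations $Y$ of such variables $r^2$.

(ii) Fix a qubit of $z$. The Pauli operators with support $z$ fall into triples whose members differ only on that qubit. For two members $Q,Q'$ of a triple, the vector $(\Tr[Q\tilde B],\Tr[Q'\tilde B])$ is rotation-invariant, because a rotation of that qubit can be absorbed into $V$. The sum of squares over a triple is half the sum over its three pairs. So $\h(Y_z)\ge\E Y_z/20\ge4\|B\|_2^2/100$.

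(iii) In an eigenbasis of $G$, with eigenvalues $\mu_i$, we have $\|[G,\tilde B]\|_2^2=\sum_{i\ne j}|\mu_i-\mu_j|^2|\tilde B_{ij}|^2$. Each off-diagonal entry $\tilde B_{ij}$ has a rotation-invariant law in $\mathbb C$. Its real part is $\Tr[A\tilde B]$ for a traceless Hermitian $A$ with $\|A\|_2^2=1/2$, so $\E|\tilde B_{ij}|^2=\|B\|_2^2/15$. The claim follows from Eq.~\eqref{eq:plane} and $\sum_{i,j}|\mu_i-\mu_j|^2=8\|G^\circ\|_2^2$.
\end{proof}

\subsection{Transport along a route}

We consider three processes, all starting from $X_0=\rho$. In the \emph{plain} process, $X_t=V_tX_{t-1}V_t^\dagger$ for every $t$, and we set $\gamma=1$. In the two \emph{marked} processes, step $\tau$ is replaced by
\[
X_\tau=W\,\cK(W'X_{\tau-1}W'^\dagger)\,W^\dagger ,
\]
with independent Haar random $W,W'$ on $g_\tau$. The map $\cK$ acts on $g_\tau$, and is one of
\begin{align}
\cK(B)&=-i[H_\tau,B], &\gamma&=1/10,\label{eq:K1}\\
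\cK(B)&=\Gamma B\Gamma^\dagger-B, &\gamma&=\sin^2(l_\tau)/1500.\label{eq:K2}
\end{align}
Here $\Gamma=e^{il_\tau H'}e^{-il_\tau H}$, where $H$ and $H'$ are Haar random conjugates of $H_\tau$, independent of each other and of everything else.

\begin{lemma}\label{lem:transport}
Consider a route to $S$ of value $v$, which passes through $\tau$ if the process is marked. For every $(\alpha,L)$-regular initialization of the unmarked gates,
\[
\E\,w_S(X_T)^{-\alpha/2}\le\big(10L/\sqrt{\gamma v}\big)^\alpha .
\]
\end{lemma}

\begin{proof}
Write $w_t=w_{\cF_t}(X_t)$ and condition on the first $t-1$ steps. If step $t$ is free and unmarked, then $w_t=w_{t-1}$.

For any other step, form the matrices $B_R$ from $X_{t-1}$ and $g_t$. Call $R$ \emph{good} if $z\cup\supp R\in\cF_t$ for some non-empty $z\subseteq g_t$. By the definition of a route,
\begin{equation}\label{eq:before}
w_{t-1}\le\sum_{R:\,\supp R\in\cF_t}\Tr[B_R]^2+\sum_{R\text{ good}}4\|B_R^\circ\|_2^2 .
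\end{equation}
Suppose the step is unmarked. If $W_t$ is Haar random, then so is $V_t$. In that case Eqs.~\eqref{eq:split}, \eqref{eq:mink}, \eqref{eq:before} and Lemma~\ref{lem:gate}(ii) give $\h(w_t)\ge w_{t-1}/100$. For a regular $W_t$, Eq.~\eqref{eq:change} then gives
\begin{equation}\label{eq:step}
\E\big[w_t^{-\alpha/2}\,\big|\,X_{t-1}\big]\le(10L)^\alpha\,w_{t-1}^{-\alpha/2}.
\end{equation}

For the marked step, we first check that every traceless Hermitian $B$ satisfies
\begin{equation}\label{eq:gamma}
\h\big(\|\cK(W'BW'^\dagger)\|_2^2\big)\ge\gamma\|B\|_2^2 .
\end{equation}
For Eq.~\eqref{eq:K1} this is Lemma~\ref{lem:gate}(iii), since $\|H_\tau\|_2^2=4$ and $8/75>1/10$. For Eq.~\eqref{eq:K2} we have $\|\cK(B)\|_2=\|[\Gamma,B]\|_2$. Put $x=\Tr[HH']/4\in[-1,1]$ and $s=\sin^2l_\tau$. Then $\Tr[\Gamma]/4=1-s(1-x)$, so
\[
\|\Gamma^\circ\|_2^2=4s(1-x)\big(2-s(1-x)\big)\ge4s(1-x^2).
\]
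By Lemma~\ref{lem:gate}(i), $x$ has density at most $\sqrt{15}$. Hence $\E(1-x^2)^{-1/2}\le\pi\sqrt{15}<\sqrt{150}$. Applying Lemma~\ref{lem:gate}(iii) for fixed $\Gamma$ and then averaging over $\Gamma$ proves Eq.~\eqref{eq:gamma}.

The map $\cK$ annihilates the identity, and its values on Hermitian matrices are traceless and Hermitian. We apply Lemma~\ref{lem:gate}(ii) to $W$ and then Eq.~\eqref{eq:gamma}. This shows that each good $R$ contributes to $w_\tau$ a term whose $\h$ is at least $4\gamma\|B_R^\circ\|_2^2/100$. Every member of $\cF_{\tau-1}$ meets $g_\tau$, so the first sum in Eq.~\eqref{eq:before} can be dropped. Thus $\h(w_\tau)\ge\gamma w_{\tau-1}/100$. By Jensen's inequality, Eq.~\eqref{eq:step} holds at the marked step with $10/\sqrt\gamma$ in place of $10L$.

Multiplying these bounds gives $\E\,w_T^{-\alpha/2}\le\big((10L)^{N+1}/\sqrt{\gamma w_0}\big)^\alpha$, which is the claim.
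\end{proof}

\subsection{The measurement}

\begin{lemma}\label{lem:su2}
Let $X$ be Hermitian, let $y\in\mathbb R$, and let $u=\bigotimes_{j\in S}u_j$ with independent Haar random $u_j\in SU(2)$. Then $\Psi(u)=\Tr[OuXu^\dagger]-y$ satisfies $\E|\Psi|^{-1/4}\le4^{|S|}(\max|\Psi|)^{-1/4}$.
\end{lemma}

\begin{proof}
Let $|S|=1$. Then $\Psi$ is a real quadratic form on the unit sphere $SU(2)\subset\mathbb R^4$. Rescale it so that an eigenvalue of largest modulus equals $1$, and let $x$ be the absolute value of the coordinate along the corresponding eigenvector. Then $\Psi=m+(1-m)x^2$, where $m\in[-1,1]$ depends only on the direction of the other three coordinates. In particular, $m$ is independent of $x$.

If $|\Psi|\le\delta\le1/2$, then $m\le1/2$. Given $m$, this confines $x^2$ to an interval of length $4\delta$, and hence $x$ to an interval of length $2\sqrt\delta$. The density of $x$ is $\frac4\pi\sqrt{1-x^2}$. So $\Pr[|\Psi|\le\delta]\le3\sqrt\delta$, which is trivially true for $\delta>1/2$ as well. Therefore $\E|\Psi|^{-1/4}\le\int_0^\infty\min(1,3t^{-2})\,dt=2\sqrt3<4$.

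For general $S$, let $u^*$ maximize $|\Psi|$. By the case just proved, the average of $|\Psi|^{-1/4}$ over $u_j$ is at most four times its value at $u_j=u_j^*$, whatever the other variables are. Apply this to each $j$ in turn.
\end{proof}

\begin{lemma}\label{lem:last}
Fix one of the three processes, and put $b_S=o_S\sqrt{w_S(X_T)}$ for $S\in\mathcal S$. Suppose that $\E\,b_{S_0}^{-\alpha}\le b^{-\alpha}$ for every $(\alpha,L)$-regular initialization of the unmarked gates. Then
\[
\cQ(\Tr[OX_T],\epsilon)\le CM^{k+1}(\epsilon/b)^{\alpha^2/4}.
\]
If $k=\alpha=1$, the left side is at most $L\epsilon/b$.
\end{lemma}

\begin{proof}
Fix $y$, and let $E$ be the event $|\Tr[OX_T]-y|\le\epsilon$. Put $\lambda=2\cdot3^{k/2}M$. Let $S^*\in\mathcal S$ maximize $b_S\lambda^{|S|}$, with ties broken in a fixed order. Conjugating $X_T$ by single-qubit unitaries changes neither the numbers $b_S$ nor $S^*$.

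For $S\in\mathcal S$, let $\Pr_S$ be the initialization in which $W_t$ is made Haar random for the last gate $t$ on each qubit of $S$. This changes at most $k$ laws. A rotation of a qubit $j\in S$ commutes with all later steps and can be absorbed into that $W_t$. So under $\Pr_S$ we may replace $X_T$ by $uX_Tu^\dagger$, with an independent $u$ as in Lemma~\ref{lem:su2}.

Fix $X_T$ with $S^*=S$. Write $\Psi=\sum_{S'\in\mathcal S}\Psi_{S'}-y$, where $\Psi_{S'}$ collects the terms of $O$ with support $S'$. The orthogonal projection $\prod_{j\in S}(1-\E_{u_j})$ in $L^2$ keeps exactly the terms with $S'\supseteq S$. Schur orthogonality for $SO(3)$ gives $\|\Psi_S\|_{L^2}=3^{-|S|/2}b_S$. For $S'\supsetneq S$ we have $|\Psi_{S'}|\le b_{S'}\le b_S/\lambda$. Hence
\[
\max|\Psi|\ge\|\Psi\|_{L^2}\ge3^{-k/2}b_S-\frac{Mb_S}{\lambda}\ge\frac{b_S}{\lambda}\ge\frac{b_{S_0}}{\lambda^{k}},
\]
where the last step uses the choice of $S^*$ again. By Lemma~\ref{lem:su2} and Markov's inequality, the probability over $u$ that $|\Psi|\le\epsilon$ is at most
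\[
\min\big\{1,\,4^k(\lambda^k\epsilon/b_{S_0})^{1/4}\big\}\le4^k(\lambda^k\epsilon/b_{S_0})^{\alpha/4}.
\]
We average over $X_T$, using the hypothesis and Jensen's inequality. This gives $\Pr_S[E,\,S^*=S]\le4^k(\lambda^k\epsilon/b)^{\alpha/4}$. By Eq.~\eqref{eq:change},
\[
\Pr[E]\le\sum_{S\in\mathcal S}\big(L^k\,{\Pr}_S[E,\,S^*=S]\big)^\alpha\le M(4L)^k(\lambda^k\epsilon/b)^{\alpha^2/4},
\]
which proves the first claim.

Now let $k=\alpha=1$, and rotate only the qubit of $S_0$. For fixed $X_T$, the function $\Psi$ is a constant plus one component of a uniformly oriented vector of length $b_{S_0}$ in $\mathbb R^3$. It is therefore uniform on an interval of length $2b_{S_0}$. So $\Pr_{S_0}[E]\le\epsilon/b$, and Eq.~\eqref{eq:change} gives $\Pr[E]\le L\epsilon/b$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:route}}

By Lemma~\ref{lem:transport}, Lemma~\ref{lem:last} applies with $b=\beta\sqrt\gamma/(10L)$. The claimed bounds are trivial when the ratio raised to the power $a$ exceeds one, so any larger exponent may be lowered to $a$.

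The plain process gives the statements about $f$. For $\partial_\tau f$, we first make $W_\tau$ and $W'_\tau$ Haar random, at the price of Eq.~\eqref{eq:change} with $m=2$. Then $\partial_\tau f$ has the law of $\Tr[OX_T]$ for the process of Eq.~\eqref{eq:K1}. This gives the exponent $\alpha^3/4$ in general, and the linear bound when $k=\alpha=1$.

For $\Delta f$ we make the same change of measure, and write $\Pr'$ for the new law. We then use decoupling, a standard device for small-ball estimates~\cite{ctv}. Gate $\tau$ equals $V=V_\tau$ at $\bt$, and it equals $KV$ at $\bt+\bl$, where $K=W_\tau e^{-il_\tau H_\tau}W_\tau^\dagger$. The unitary $V$ is Haar random and independent of $K$. Let $K'$ be an independent copy of $K$. Conditioning on $V$ and on all other gates, and applying Jensen's inequality, we obtain
\begin{equation}\label{eq:dec}
{\Pr}'\big[|\Delta f-y|\le\epsilon\big]^2\le{\Pr}'\big[|\Delta f(K)-\Delta f(K')|\le2\epsilon\big].
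\end{equation}

The term $f(\bt)$ does not involve $K$, so it cancels on the right. What remains is $\Tr[OX_T]$ for the circuit at $\bt+\bl$, with step $\tau$ replaced by
\[
X\mapsto KVXV^\dagger K^\dagger-K'VXV^\dagger K'^\dagger .
\]
The law of $(K,K')$ is invariant under simultaneous conjugation. Hence the law of $(KV,K'V)$ is invariant under multiplying both entries by a fixed unitary, on either side. Multiply on the left and right by independent Haar random $W$ and $W'$, and absorb $K'$ into $W$ and $V$ into $W'$. This shows that the pair has the law of $(W\Gamma W',WW')$ with $\Gamma=K'^\dagger K$, which is the process of Eq.~\eqref{eq:K2}.

Combining Eqs.~\eqref{eq:change} and~\eqref{eq:dec} with Lemma~\ref{lem:last},
\[
\cQ(\Delta f,\epsilon)\le L^2\Big(CM^{k+1}(2\epsilon/b)^{\alpha^2/4}\Big)^{\alpha/2},\qquad b=\frac{\beta|\sin l_\tau|}{10L\sqrt{1500}} .
\]
This is the claimed bound with $a=\alpha^3/8$. \qed

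\begin{thebibliography}{99}
\bibitem{preskill} J. Preskill, \emph{Quantum computing in the NISQ era and beyond}, Quantum \textbf{2}, 79 (2018).
\bibitem{vqa} M. Cerezo et al., \emph{Variational quantum algorithms}, Nat. Rev. Phys. \textbf{3}, 625 (2021).
\bibitem{qml} J. Biamonte et al., \emph{Quantum machine learning}, Nature \textbf{549}, 195 (2017).
\bibitem{mcclean} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, \emph{Barren plateaus in quantum neural network training landscapes}, Nat. Commun. \textbf{9}, 4812 (2018).
\bibitem{larocca} M. Larocca et al., \emph{Barren plateaus in variational quantum computing}, Nat. Rev. Phys. \textbf{7}, 174 (2025).
\bibitem{kandala} A. Kandala et al., \emph{Hardware-efficient variational quantum eigensolver for small molecules and quantum magnets}, Nature \textbf{549}, 242 (2017).
\bibitem{cerezo} M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles, \emph{Cost function dependent barren plateaus in shallow parametrized quantum circuits}, Nat. Commun. \textbf{12}, 1791 (2021).
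\bibitem{leone} L. Leone, S. F. E. Oliviero, L. Cincio and M. Cerezo, \emph{On the practical usefulness of the Hardware Efficient Ansatz}, Quantum \textbf{8}, 1395 (2024), arXiv:2211.01477.
\bibitem{ghs} I. Glazer, Y. I. Hendel and S. Sodin, \emph{Integrability of pushforward measures by analytic maps}, arXiv:2202.12446.
\bibitem{napp} J. Napp, \emph{Quantifying the barren plateau phenomenon for a model of unstructured variational ans\"atze}, arXiv:2203.06174.
\bibitem{zhang} H.-K. Zhang, S. Liu and S.-X. Zhang, \emph{Absence of barren plateaus in finite local-depth circuits with long-range entanglement}, arXiv:2311.01393.
\bibitem{letcher} A. Letcher, S. Woerner and C. Zoufal, \emph{Tight and efficient gradient bounds for parameterized quantum circuits}, arXiv:2309.12681.
\bibitem{arrasmith} A. Arrasmith, Z. Holmes, M. Cerezo and P. J. Coles, \emph{Equivalence of quantum barren plateaus to cost concentration and narrow gorges}, Quantum Sci. Technol. \textbf{7}, 045015 (2022).
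\bibitem{cw} A. Carbery and J. Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$}, Math. Res. Lett. \textbf{8}, 233 (2001).
\bibitem{fgz} B. Fefferman, S. Ghosh and W. Zhan, \emph{Anti-concentration for the unitary Haar measure and applications to random quantum circuits}, arXiv:2407.19561.
\bibitem{ahs} S. Arunachalam, Q. Huang and M. Sinha, \emph{Learning random quantum circuits and the emergence of pseudorandomness}, arXiv:2609.39821.
\bibitem{shj} A. Sen and N. Hunter-Jones, \emph{Local random quantum circuits converge to the Porter-Thomas distribution in polynomial depth}, arXiv:2610.02125.
\bibitem{simul} M. Cerezo et al., \emph{Does provable absence of barren plateaus imply classical simulability?}, arXiv:2312.09121.
\bibitem{angrisani} A. Angrisani, A. Schmidhuber, M. S. Rudolph, M. Cerezo, Z. Holmes and H.-Y. Huang, \emph{Classically estimating observables of noiseless quantum circuits}, arXiv:2409.01706.
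\bibitem{harrow} A. W. Harrow and R. A. Low, \emph{Random quantum circuits are approximate 2-designs}, Commun. Math. Phys. \textbf{291}, 257 (2009).
\bibitem{dalzell} A. M. Dalzell, N. Hunter-Jones and F. G. S. L. Brand\~ao, \emph{Random quantum circuits anticoncentrate in log depth}, PRX Quantum \textbf{3}, 010333 (2022).
\bibitem{bary} Yu. Baryshnikov, \emph{GUEs and queues}, Probab. Theory Relat. Fields \textbf{119}, 256 (2001).
\bibitem{lv} L. Lov\'asz and S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Struct. Algorithms \textbf{30}, 307 (2007).
\bibitem{ctv} K. P. Costello, T. Tao and V. Vu, \emph{Random symmetric matrices are almost surely nonsingular}, Duke Math. J. \textbf{135}, 395 (2006).
\end{thebibliography}

\end{document}
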